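# Anytime Safety in the Mean: Exponential Rates and a Trichotomy for Finite Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies constrained reinforcement learning in which every executed and returned policy must satisfy the constraints exactly *in the mean*, that is, in expectation over both the episode and the training data. We introduce Reinforcement Learning via Safe Debt Repayment (RL-SDR). Given a safe initial policy that covers the policy class, it has this property after every fixed number $n$ of episodes, without knowing a safety margin. Suppose the initial policy is strictly safe. In finite problems with a unique Lagrange multiplier, the expected optimality gap of RL-SDR decays exponentially in $n$. For smooth parametric classes with a regular optimum, it is $O(1/n)$, given exact planning on the estimated problem. We also show that in finite problems with noisy rewards and costs, the best rate compatible with safety in the mean is exponential, $\Theta(1/n)$, or $\Theta(1/\sqrt{n\log n})$, according to the order structure of the set of multipliers. All rates have instance-dependent constants.

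## 1. Introduction

Safety requirements in reinforcement learning (RL) are commonly stated as bounds on expected costs, such as the probability of a collision. An anytime algorithm meets them no matter how early it is stopped. The usual way to achieve this is to keep each policy a confidence width away from the constraint boundary. After $n$ episodes that width is of order $n^{-1/2}$, and so is the lost reward. By contrast, the expected optimality gap in a fixed finite problem without constraints can be made to decay exponentially.

We ask whether safety requires this loss. A learner, together with its data, is itself a randomized policy. We impose the constraints on that policy, with no tolerance and no failure event. For a collision constraint, this says that the actual probability of a collision in each episode is at most the prescribed level. We show that under this requirement the loss can generically be removed, and we determine when it cannot.

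**Literature Review:** Mestres, Marzabal and Cortés (2025a) build the anytime algorithm RL-SGF from the safe gradient flow of Allibhoy and Cortés (2024). Its iterates are safe with high probability and approach a neighborhood of a KKT point. Later work treats off-policy data and biased estimators (Mestres et al., 2025b, 2026), again with probabilistic guarantees. Usmanova and Levy (2025) give sample complexities for a related safe method.

For finite constrained Markov decision processes (CMDPs), the minimax sample complexity is of order $\epsilon^{-2}$ (Vaswani et al., 2022; Liu et al., 2026). Regret $\tilde O(\sqrt K)$ over $K$ episodes is attainable with all policies safe with high probability (Liu et al., 2021). The closest work to ours, and the fastest earlier rate we know, is Jiang and Ye (2024). They bound both the expected gap and the expected violation by an instance-dependent $\tilde O(1/n)$. Logarithmic regret is known for nondegenerate bandits with knapsacks (Li et al., 2021), where costs are constrained only in total over all rounds.

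Several of our ideas have precedents. Guarantees that average over the data are standard in conformal risk control, which tunes one monotone parameter with $O(1/n)$ slack (Angelopoulos et al., 2024). Bernoulli factories produce exact randomized decisions from samples (Nacu and Peres, 2005; Dughmi et al., 2017). Feeding realized costs back into a planner is the re-solving heuristic (Jasin and Kumar, 2012), also used by Jiang and Ye. Predictable stakes that prevent ruin come from testing by betting (Waudby-Smith and Ramdas, 2024). Logarithmic gains at a kink occur in nonsmooth functional estimation (Lepski et al., 1999).

**Statement of Contributions:** We introduce RL-SDR and show that it is safe in the mean whenever the initial policy is safe and covers the policy class. The remaining results assume that the initial policy is strictly safe.

First, in finite CMDPs with a unique multiplier, RL-SDR needs $O(\log(1/\epsilon))$ episodes to reach expected gap $\epsilon$, with zero expected violation. Nearly logarithmic regret follows. Second, for smooth parametric classes with a regular optimum, its gap is $O(1/n)$, given an exact planner. In both cases, if the problem is noisy and the multiplier is nonzero, learners that are unsafe with probability $o(n^{-1/2})$ have gap $\Omega(n^{-1/2})$. Third, we classify all noisy finite CMDPs by their best attainable rate. In particular, exponential convergence is possible if and only if the multiplier is unique.

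## 2. Notation

We let $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathbf e_j$ for the $j$th unit vector. Vector inequalities are componentwise. Two vectors $\lambda,\lambda'$ are *comparable* if $\lambda\ge\lambda'$ or $\lambda'\ge\lambda$. The letters $c,C$ denote positive constants that may depend on the CMDP and the policy class, but not on $n$.

A CMDP has states $\mathcal S$, actions $\mathcal A$, an initial distribution, transition kernels $P_0,\dots,P_T$, a reward $R_0$, and costs $R_1,\dots,R_m$. The reward and costs are functions of $(s,a,s')$. Policies may depend on the history of the episode. A *mixture* of policies draws one of them at the start of the episode and follows it.

## 3. Problem Statement

Given a discount factor $\gamma\in(0,1]$, the returns of an episode $\tau$ are
$$J_0(\tau)=-\sum_{t=0}^T\gamma^tR_0(s_t,a_t,s_{t+1}),\qquad J_j(\tau)=\sum_{t=0}^T\gamma^tR_j(s_t,a_t,s_{t+1}),\quad j\in[m].$$
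Let $V_j(\pi)=\mathbb E_\pi[J_j]$, $J=(J_1,\dots,J_m)$, and $V=(V_1,\dots,V_m)$. A policy is *safe* if $V(\pi)\le0$. Given a class $\Pi$ and an initial policy $\pi_0\in\Pi$, we consider
$$V^*=\min\{V_0(\pi):\ \pi\in\Pi,\ V(\pi)\le0\}.\tag{1}$$

**Assumption 1** *(Bounded returns):* $|J_j|\le1$ for $j=0,\dots,m$.

**Assumption 2** *(Policy class):* One of the following holds.

- **(F)** The sets $\mathcal S$ and $\mathcal A$ are finite, $\pi_0(a|s)>0$ for all $(s,a)$, and $\Pi$ is the set of all policies. Equivalently, $\Pi$ consists of the mixtures of the finitely many deterministic policies.
- **(P)** The spaces are arbitrary and $\Pi=\{\pi_\theta:\theta\in\Theta\}$ for a closed ball $\Theta\subset\mathbb R^d$. The densities $\pi_\theta(a|s)$ are positive, and $\nabla_\theta\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.

Setting (P) is that of Mestres et al. (2025a), restricted to a compact parameter set. A CMDP is *admissible* if it satisfies Assumption 1 and $\pi_0$ is safe in it. Its *margin* is $\mu=\min_{j\in[m]}(-V_j(\pi_0))\in[0,1]$.

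A learner knows $\Pi$ and $\pi_0$, but not the CMDP or $\mu$. It executes adaptively chosen policies, observes the episodes and their returns, and returns a policy $\hat\pi_n$ after $n$ episodes.

**Definition** *(Safety in the mean):* A learner is *mean-safe* if, in every admissible CMDP and for every $n$, we have $\mathbb E[V(\hat\pi_n)]\le0$, and the same holds for the policy executed in episode $n$. Its gap is $\mathrm{Gap}_n=\mathbb E[V_0(\hat\pi_n)]-V^*$.

This requirement neither implies nor follows from safety with high probability. It covers termination times that are independent of the data, but not those chosen by inspecting the data. Conditional on the data, $\hat\pi_n$ may violate a constraint. Theorem 6 bounds this violation.

In (F), a *multiplier* is a vector $\lambda\ge0$ such that
$$V_0(\pi)+\lambda^\top V(\pi)\ge V^*\quad\text{for all policies }\pi.\tag{2}$$
One exists by linear programming duality, so mean-safe learners have $\mathrm{Gap}_n\ge0$. Multipliers are the negative subgradients of the optimal value, which is a convex function of the constraint thresholds. Hence the multiplier is unique for almost every choice of thresholds with $\mu>0$.

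In (P), we call (1) *regular* if it has a minimizer $\theta^*$ in the interior of $\Theta$, the gradients of the constraints active at $\theta^*$ are linearly independent, and $V_0(\theta)\ge V^*+c\|\theta-\theta^*\|^2$ for all safe $\theta\in\Theta$. Its multiplier is then the KKT multiplier at $\theta^*$.

## 4. RL-SDR: Safe RL via Debt Repayment

The algorithm has three stages, which use disjoint sets of episodes generated by $\pi_0$. Given $n$, let $k=\lfloor n/(14+m)\rfloor$ and $N=7k$. If $k=0$, it returns $\pi_0$.

Let $\ell_{\pi,t}$ be the product, over times $0,\dots,t$, of the ratios between the action probabilities of $\pi$ and those of $\pi_0$. For a mixture, it is the corresponding average of these products. Write $\ell_\pi=\ell_{\pi,T}$. Assumption 2 provides a known $W\ge1$ with $\ell_{\pi,t}\le W$ for all $\pi\in\Pi$ and all $t$.

**Pilot.** From $N$ episodes we form
$$\widehat V_j(\pi)=\frac1N\sum_\tau\ell_\pi(\tau)J_j(\tau),\qquad \hat\mu=\min_{j\in[m]}\big(-\widehat V_j(\pi_0)\big).$$
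Let $\xi$ be the supremum over $\Pi$ of $\|(\widehat V_0,\widehat V)-(V_0,V)\|$. In (P), we add to $\xi$ the supremum of the norm of the derivative of this error. Then
$$\mathbb P(\xi\ge x)\le Ce^{-cNx^2}\quad\text{for all }x\ge0.\tag{3}$$
In (F), this follows from Hoeffding's inequality and a union bound. In (P), the maps $\theta\mapsto\ell_{\pi_\theta}J_j$ and their gradients are uniformly bounded and Lipschitz on $\Theta$. Dudley's entropy bound therefore gives $\mathbb E\xi\le CN^{-1/2}$, and McDiarmid's inequality gives (3). The same bounds show that each $\nabla V_j$ is Lipschitz.

**Ledger.** The second stage builds a mixture one component at a time. It keeps track of the probability mass $z$ not yet assigned and of a debt $u\in\mathbb R^m$ per unit of that mass. Each component is a measurably chosen solution of
$$\min_{\pi\in\Pi}\ \widehat V_0(\pi)\quad\text{s.t.}\quad\widehat V(\pi)\le-2u.\tag{4}$$
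This is a linear program in (F), and in general a nonconvex program in (P). We assume it is solved exactly, although safety uses only that the solution is feasible. Define
$$B=2\sqrt m\,W+1,\qquad\beta=\frac1{100B^2},\qquad r_p=\frac{2^p}{\sqrt N},\qquad N_p=\Big\lfloor\frac N3\big(2^{-p}+r_p\big)\Big\rfloor.$$

> **Algorithm 1: RL-SDR**
>
> 1. Compute the pilot. Set $z=1$ and $u=0$.
> 2. For each phase $p=0,1,\dots$ with $r_p\le\hat\mu/2$, repeat $N_p$ times:
>    - Let $x$ solve (4), and let $h=\beta(r_p^2-\|u\|^2)$.
>    - Assign weight $w=hz$ to the policy $x$.
>    - From a fresh episode $\tau$, compute $X=\ell_x(\tau)J(\tau)-\widehat V(x)-2u$.
>    - Update $u\leftarrow(u+hX)/(1-h)$ and $z\leftarrow(1-h)z$.
> 3. Assign the remaining mass $z$ to $\pi_0$, and call the resulting mixture $\bar\pi$.
> 4. Return $\hat\pi_n=(1-\omega)\pi_0+\omega\bar\pi$, where $\omega$ is the gate (7).

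Since $r_p\le1/2$ in every phase that is run, Step 2 uses at most $N$ episodes. We index its steps by $i$ and write $\mathbb E_i$ for expectation conditional on everything before the $i$th fresh episode. We denote the final values of $z,u$ by $\bar z,\bar u$.

**Lemma 1** *(Invariance and decay of the unassigned mass):* Under Assumptions 1 and 2:

(i) Throughout phase $p$, we have $\|u\|<r_p$ and (4) is feasible.

(ii) If $\xi\le r_p/2$, the mass $z$ at the end of phase $p$ satisfies $\mathbb E[z\mid\text{pilot}]\le\frac43e^{-\beta r_p^2N_p/2}$.

*Proof.* (i): Write $r=r_p$ and suppose $\|u\|<r$. Then $\widehat V(\pi_0)\le-2r\mathbf 1\le-2u$, so (4) is feasible. Also $\|X\|\le B$. Let $Y=z^2(r^2-\|u\|^2)$. After the update, this quantity equals
$$z^2\big(r^2(1-h)^2-\|u+hX\|^2\big)=Y(1-\zeta),$$
where
$$\zeta=2\beta(r^2+u^\top X)+\beta h(\|X\|^2-r^2).$$
Since $r\le1/2$ and $B\ge3$, we have $|\zeta|\le3\beta rB\le1/2$. Thus $Y$ stays positive. The claim follows by induction, because $u$ starts at zero and the radii increase.

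(ii): Let $\Phi=r^2z^3/Y$, so that $\Phi\ge z$. At the start of the phase $\|u\|<r/2$, and hence $\Phi\le4/3$. Each step multiplies $\Phi$ by
$$\frac{(1-h)^3}{1-\zeta}\le e^{-3h}(1+\zeta+2\zeta^2).$$
Since $\mathbb E_iX=V(x)-\widehat V(x)-2u$ and $\xi\le r/2$,
$$u^\top\mathbb E_iX\le-2\|u\|^2+\tfrac r2\|u\|\le-\tfrac32\|u\|^2+\tfrac18r^2.$$
It follows that
$$\mathbb E_i[\zeta+2\zeta^2]\le\beta\big(\tfrac94r^2-3\|u\|^2\big)+19\beta^2B^2r^2\le3h-\tfrac12\beta r^2.$$
Therefore each step multiplies $\Phi$ by at most $e^{-\beta r^2/2}$ in conditional expectation. ∎

**Lemma 2** *(Expected cost of the mixture):* Under Assumption 2, in every admissible CMDP and for each $j\in[m]$,
$$\mathbb E[V_j(\bar\pi)]\le\frac{e^{-k\mu^2/3}}{4\sqrt k}.\tag{5}$$

*Proof.* Step $i$ adds $w_iX_i$ to the product $zu$. The weight $w_i$ is fixed before the episode is drawn, so
$$\mathbb E\sum_iw_i\,\mathbb E_iX_i=\mathbb E\sum_iw_iX_i=\mathbb E[\bar z\bar u].\tag{6}$$
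Feasibility in (4) gives $V(x_i)\le\mathbb E_iX_i$. Together with Lemma 1(i), this yields
$$\mathbb E[V_j(\bar\pi)]\le\mathbb E[\bar z(\bar u_j-\mu)]\le\mathbb E[(\hat\mu/2-\mu)_+].$$
Hoeffding's inequality, applied to a constraint that attains $\mu$, gives $\mathbb P(\hat\mu-\mu\ge x)\le e^{-Nx^2/2}$. Hence the last expectation is at most
$$\frac12\int_\mu^\infty e^{-Nx^2/2}\,dx\le\frac{0.63}{\sqrt N}\,e^{-N\mu^2/2}.$$
Since $N=7k$, this implies (5). ∎

**Gate.** The last stage cancels the right side of (5), which arises because the pilot may overestimate the margin. It does so by occasionally moving *away* from $\bar\pi$.

For $\omega\in[-1/W,1]$, let $q_t=1-\omega+\omega\ell_{\bar\pi,t}\ge0$ and $q_{-1}=1$. Averaging $q_t$ over $a_t\sim\pi_0(\cdot|s_t)$ gives $q_{t-1}$. Thus drawing $a_t$ with density $\pi_0(a_t|s_t)q_t/q_{t-1}$ defines a policy, without knowledge of the CMDP. We denote it by $(1-\omega)\pi_0+\omega\bar\pi$. Its values are $(1-\omega)V_j(\pi_0)+\omega V_j(\bar\pi)$.

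For each $j\in[m]$, take a separate set of $k$ fresh episodes. From each episode, generate a random sign with conditional mean $-J_j(\tau)/2$. Let $\varphi_j\in\{0,1\}$ indicate that the sum of these signs exceeds a threshold. We choose the threshold, and randomize on ties, so that $\mathbb P(\varphi_j=1)=\alpha:=1/(W+1)$ when the signs are fair. Set
$$\omega=\prod_{j=1}^m\frac{\varphi_j-\alpha}{1-\alpha}\in[-1/W,1].\tag{7}$$

**Lemma 3** *(Safety without a known margin):* Consider an admissible CMDP under Assumption 2. Let $\bar\pi$ be any random mixture of policies in $\Pi$ that is independent of the gate and satisfies (5). Then
$$\mathbb E\big[V\big((1-\omega)\pi_0+\omega\bar\pi\big)\big]\le0.$$
If $\mu>0$, then also $\mathbb P(\omega\ne1)\le Ce^{-ck}$.

*Proof.* All signs have nonnegative mean, so the independent factors in (7) have expectations in $[0,1]$. Take an index $j$ that attains $\mu$. Its signs have mean $\mu/2$, and their joint relative entropy with respect to fair signs is at most $k\mu^2/4$. Pinsker's inequality and $\alpha\le1/2$ give
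$$0\le\mathbb E\omega\le\frac{\mathbb P(\varphi_j=1)-\alpha}{1-\alpha}\le\mu\sqrt k.$$
The Cauchy–Schwarz inequality, applied to the likelihood ratio of fair to biased signs, gives
$$(1-\alpha)^2\le\mathbb P(\varphi_j=0)\,(1-\mu^2/4)^{-k}.$$
Hence $1-\mathbb E\omega\ge\mathbb P(\varphi_j=0)\ge\frac14e^{-k\mu^2/3}$. By independence, every expected cost is at most
$$-\mu(1-\mathbb E\omega)+\mathbb E\omega\cdot\frac{e^{-k\mu^2/3}}{4\sqrt k}\le0.$$
The threshold is $O(\sqrt k)$, so the last claim follows from Hoeffding's inequality. ∎

**Remark** *(Connection with the safe gradient flow):* RL-SGF imposes a barrier condition on the unknown cost, and can therefore enforce it only up to estimation error. RL-SDR imposes one on the observed debt, through the barrier $r_p^2-\|u\|^2$, and so enforces it on every sample path. Identity (6) then transfers the guarantee to the expected cost. •

## 5. Anytime Safety and Convergence Properties of RL-SDR

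**Proposition 4** *(Safety guarantees of RL-SDR):* Under Assumptions 1 and 2, RL-SDR is mean-safe.

*Proof.* It executes only $\pi_0$. Lemmas 2 and 3 cover the returned policy. ∎

To bound the gap, we measure how well a solution of (4) trades reward against cost.

**Lemma 5** *(Stability of the planner):* Suppose Assumptions 1 and 2 hold and $\mu>0$. Let $\lambda$ be a multiplier, let $\xi\le r$ and $\|u\|\le\min\{r,1/2\}$, and let $x$ solve (4). Define
$$G=V_0(x)-V^*+\lambda^\top\big(V(x)-\widehat V(x)-2u\big).$$
Then $G\le\Gamma(r)$, where:

(i) in (F) with a unique multiplier, $\Gamma(r)=C\,\mathbb I\{r>\rho\}$ for some $\rho>0$;

(ii) in (F) in general, $\Gamma(r)=Cr$;

(iii) in (P) with (1) regular, $\Gamma(r)=Cr^2$.

*Proof.* Since $G$ is bounded, it suffices to consider small $r$. Let $L=V_0+\lambda^\top V$ and $\sigma=-2u-\widehat V(x)\ge0$. Then $G=L(x)-V^*+\lambda^\top\sigma$.

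(i): Consider any sequence of data with $r\to0$, and let $\hat\lambda$ be a multiplier of (4). Then
$$\widehat V_0(\pi)+\hat\lambda^\top(\widehat V(\pi)+2u)\ge\widehat V_0(x)\quad\text{for all }\pi.$$
Taking $\pi=\pi_0$ shows that $\hat\lambda$ is eventually bounded. Limit points of $x$ are safe, so every limit point of $\hat\lambda$ satisfies (2). By uniqueness, $\hat\lambda\to\lambda$.

The mixture $x$ is supported on deterministic minimizers of $\widehat V_0+\hat\lambda^\top\widehat V$. There are finitely many deterministic policies, so eventually these all minimize $L$, and $L(x)=V^*$. Also, eventually $\hat\lambda_j>0$ whenever $\lambda_j>0$. Complementary slackness then gives $\lambda^\top\sigma=0$. Thus $G=0$ eventually along every such sequence, which proves the claim.

(ii): Mixing an optimal policy with $\pi_0$, with weight $3r/\mu$ on $\pi_0$, gives a feasible point of (4). Hence $V_0(x)\le V^*+Cr$. The other term in the definition of $G$ is at most $3r\|\lambda\|$.

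(iii): Identify $x$ with its parameter and let $D=\|x-\theta^*\|$. We have $L(\theta^*)=V^*$ and $\nabla L(\theta^*)=0$. The error $E=\widehat V_0+\lambda^\top\widehat V-L$ is $Cr$-Lipschitz.

The active gradients are independent and $\widehat V$ is $r$-close to $V$ in $C^1$. The inverse function theorem therefore gives $\theta'$ with $\|\theta'-\theta^*\|\le Cr$ and $\widehat V_j(\theta')=-2u_j$ for all active $j$. For small $r$, this point is feasible in (4). Hence
$$G=\widehat V_0(x)-2\lambda^\top u-E(x)-V^*\le L(\theta')-V^*+E(\theta')-E(x)\le Cr(r+D).\tag{8}$$

It remains to show that $D\le Cr$. We have $V(x)\le3r\mathbf 1$ and $V_0(x)\le V^*+Cr$, so compactness gives $D\to0$ as $r\to0$. The inverse function theorem then gives $\theta''$ with $\|\theta''-x\|\le Cr$ and $V_j(\theta'')=-\sigma_j$ for all active $j$. This point is safe. Since $\nabla L$ is Lipschitz and vanishes at $\theta^*$,
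$$c(D-Cr)_+^2\le V_0(\theta'')-V^*=L(\theta'')-V^*+\lambda^\top\sigma\le G+Cr(r+D).$$
Together with (8), this implies $D\le Cr$ and $G\le Cr^2$. ∎

**Theorem 6** *(Convergence guarantees of RL-SDR):* Suppose Assumptions 1 and 2 hold and $\mu>0$. Then RL-SDR satisfies:

(i) $\mathrm{Gap}_n\le Ce^{-cn}$ in (F), if the multiplier is unique;

(ii) $\mathrm{Gap}_n\le C/\sqrt n$ in (F), in general;

(iii) $\mathrm{Gap}_n\le C/n$ in (P), if (1) is regular.

In all three cases, the violation conditional on the data satisfies $\mathbb E[V_j(\hat\pi_n)_+^2]\le C/n$ for each $j\in[m]$.

*Proof.* We may take $n$ large. By Lemma 3, it suffices to prove the claims for $\bar\pi$. Note that
$$r_p^2N_p\ge\tfrac13(2^p+Nr_p^3)-1.$$
If $\xi\le\mu/16$, the last radius exceeds $\hat\mu/4\ge\mu/8\ge2\xi$. Lemma 1(ii) and (3) therefore give $\mathbb E\bar z\le Ce^{-cN}$.

Let $r(i)$ be the radius at step $i$, and let $\Gamma\ge0$ be nondecreasing. Phase $0$ and the phases with $r_p<4\xi$ assign total mass at most one. Every other phase has $\xi\le r_{p-1}/2$, and it assigns at most the mass left by phase $p-1$. By Lemma 1(ii),
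$$\mathbb E\sum_iw_i\,\Gamma(\max\{\xi,r(i)\})\le\mathbb E\,\Gamma(4\xi+N^{-1/2})+C\sum_{p\ge1}\Gamma(r_p)\,e^{-c(2^p+Nr_p^3)}.\tag{9}$$
For the three functions in Lemma 5, the bound (3) shows that the right side is at most $Ce^{-cN}$, $CN^{-1/2}$, and $CN^{-1}$, respectively.

At step $i$, the quantity in Lemma 5 is $G_i=V_0(x_i)-V^*+\lambda^\top\mathbb E_iX_i$. By (6),
$$\mathbb E[V_0(\bar\pi)]-V^*=\mathbb E\sum_iw_iG_i-\lambda^\top\mathbb E[\bar z\bar u]+(V_0(\pi_0)-V^*)\,\mathbb E\bar z.$$
The first term is bounded by (9), and the others by $Ce^{-cN}$. This proves (i)–(iii).

Finally, $V_j(\bar\pi)\le\sum_iw_i(\mathbb E_iX_i-X_i)_j+\bar z$. The sum is a martingale whose second moment is at most
$$B^2\,\mathbb E\sum_iw_i^2\le\beta B^2\,\mathbb E\sum_iw_i\,r(i)^2.$$
This is $O(1/N)$ by (9) with $\Gamma(r)=r^2$. ∎

The algorithm does not need to know which case holds. The bounds are not uniform over CMDPs, so they do not conflict with minimax lower bounds. Their constants also involve $W$, which can be exponential in the horizon. The next result executes the learned policy in almost all episodes.

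**Corollary 7** *(Nearly logarithmic regret):* Suppose Assumptions 1 and 2 hold, and let $g$ be any positive, nondecreasing, unbounded function. There is a mean-safe learner whose executed policies $\pi^{(1)},\pi^{(2)},\dots$ satisfy, in every CMDP covered by Theorem 6(i),
$$\sum_{i=1}^K\big(\mathbb E[V_0(\pi^{(i)})]-V^*\big)\le2g(K)\log K+C.$$

*Proof.* In episode $i$, execute $\pi_0$ if it has been executed fewer than $g(i)\log i$ times. Otherwise, execute the output of RL-SDR on the episodes of $\pi_0$ collected so far. The schedule is deterministic, so Proposition 4 applies. The episodes of $\pi_0$ contribute at most $2g(K)\log K+2$. The others contribute at most $\sum_iCi^{-cg(i)}<\infty$. ∎

## 6. Optimal Rates

The lower bounds in this section apply to all adaptive learners, even those that know $R_0,\dots,R_m$. They require the environment to be random.

**Assumption 3** *(Noise):* The covariance matrix $\Sigma(s,a)$ of $(R_0,\dots,R_m)(s,a,s')$ under $s'\sim P_T(\cdot|s,a)$ is positive definite, uniformly in $(s,a)$.

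Fix a CMDP $\mathcal M$ that satisfies Assumptions 1 and 3 and has $\mu>0$. Given $v\in\mathbb R^m$, let
$$\psi(s,a,s')=\gamma^{-T}\,(0,v)^\top\Sigma(s,a)^{-1}\tilde R(s,a,s'),$$
where $\tilde R$ is $(R_0,\dots,R_m)$ minus its conditional mean under $P_T$. The function $\psi$ is bounded and has conditional mean zero.

For small $|\epsilon|$, replacing $P_T$ by $(1+\epsilon\psi)P_T$ defines an admissible CMDP $\mathcal M_\epsilon$. In it, every policy has objective $V_0$ and costs $V+\epsilon v$, where $V_0$ and $V$ always refer to $\mathcal M$. We write $\mathbb P_\epsilon,\mathbb E_\epsilon$ for the law of a learner's run in $\mathcal M_\epsilon$. After $n$ episodes, the likelihood ratio with respect to $\mathbb P_0$ is
$$\Lambda_n^\epsilon=\prod_{i\le n}(1+\epsilon\psi_i),\qquad\text{with}\quad\mathbb E_0[(\Lambda_n^\epsilon)^2]\le e^{Cn\epsilon^2}.\tag{10}$$

We first record, by the standard two-point argument, the cost of safety with high probability.

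**Proposition 8** *(Cost of safety with high probability):* Suppose Assumptions 1–3 hold, $\mu>0$, and some multiplier is nonzero. In (P), suppose also that (1) is regular. Consider a learner whose output $\hat\pi_n\in\Pi$ is unsafe with probability at most $\delta_n$ in every admissible CMDP. Then $\mathrm{Gap}_n\ge c/\sqrt n-C\delta_n$.

*Proof.* Let $\lambda\ne0$ be a multiplier. If $\pi\in\Pi$ and $V(\pi)\le-\epsilon\mathbf 1$, then $V_0(\pi)-V^*\ge c\epsilon$. In (F), this follows from (2). In (P), it follows from quadratic growth and the bound $V_0(\theta)-V^*\ge\epsilon\,\lambda^\top\mathbf 1-C\|\theta-\theta^*\|^2$.

Take $v=\mathbf 1$ and $\epsilon=c_0/\sqrt n$. By (10), for small $c_0$ the total variation distance between $\mathbb P_0$ and $\mathbb P_\epsilon$ is at most $1/4$. Safety in $\mathcal M_\epsilon$ gives $\mathbb P_0(V(\hat\pi_n)\le-\epsilon\mathbf 1)\ge3/4-\delta_n$. Moreover, $V_0(\hat\pi_n)-V^*\ge-2$, and this quantity is negative with probability at most $\delta_n$. Taking expectations proves the claim. ∎

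The same bound applies to executed policies. If the $\delta_n$ are summable, as a union bound over all iterations requires, the regret is therefore $\Omega(\sqrt K)$. This contrasts with Corollary 7.

We now determine the best rate of mean-safe learning in each noisy finite CMDP.

**Theorem 9** *(Trichotomy):* Let $\mathcal M$ be a CMDP in setting (F) that satisfies Assumptions 1 and 3 and has $\mu>0$. Exactly one of the following cases holds. All bounds are for large $n$.

(a) The multiplier is unique. Then RL-SDR has $\mathrm{Gap}_n\le Ce^{-cn}$.

(b) There are several multipliers, and no two distinct ones are comparable. Then every mean-safe learner has $\mathrm{Gap}_n\ge c/n$, and some mean-safe learner has $\mathrm{Gap}_n\le C/n$.

(c) There are two distinct comparable multipliers. Then every mean-safe learner has $\mathrm{Gap}_n\ge c/\sqrt{n\log n}$, and some mean-safe learner has $\mathrm{Gap}_n\le C/\sqrt{n\log n}$.

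*Proof.* Case (a) is Theorem 6(i). For the lower bounds, note that every mean-safe learner satisfies
$$\mathbb E_\epsilon[V(\hat\pi_n)]\le-\epsilon v.\tag{11}$$

*Lower bound in (b).* Take multipliers with $\lambda_j>\lambda'_j$, and let $v=\mathbf e_j$. Define $f(\epsilon)=\mathbb E_\epsilon[V_0(\hat\pi_n)]-V^*$. By (2) and (11),
$$f(\epsilon)\ge\epsilon\lambda_j,\qquad f(-\epsilon)\ge-\epsilon\lambda'_j.$$
Let $A_i=(\Lambda_i^\epsilon+\Lambda_i^{-\epsilon})/2$ and $A'_i=(\Lambda_i^\epsilon-\Lambda_i^{-\epsilon})/2$. These are $\mathbb P_0$-martingales with increments $\epsilon\psi_iA'_{i-1}$ and $\epsilon\psi_iA_{i-1}$, respectively. Suppose $n\epsilon^2\le1$. Then (10) gives $\mathbb E_0[A_i^2]\le C$ for $i\le n$. Orthogonality of the increments gives first $\mathbb E_0[(A'_i)^2]\le Cn\epsilon^2$ and then $\mathbb E_0[(A_n-1)^2]\le C(n\epsilon^2)^2$. Therefore
$$\epsilon(\lambda_j-\lambda'_j)-2\,\mathrm{Gap}_n\le f(\epsilon)+f(-\epsilon)-2f(0)=2\,\mathbb E_0[(A_n-1)V_0(\hat\pi_n)]\le Cn\epsilon^2.$$
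Taking $\epsilon=c_0/n$ with $c_0$ small gives $\mathrm{Gap}_n\ge c/n$.

*Lower bound in (c).* Take multipliers $\lambda\ge\lambda'$ with $\lambda_j>\lambda'_j$, and let $v=\mathbf e_j$. Define
$$H=V_0(\hat\pi_n)+\lambda'^\top V(\hat\pi_n)-V^*.$$
By (2), we have $0\le H\le C$ and $H\ge-(\lambda-\lambda')^\top V(\hat\pi_n)$. Thus (11) gives $\mathbb E_0H\le\mathrm{Gap}_n$ and $\mathbb E_\epsilon H\ge\epsilon(\lambda_j-\lambda'_j)$. Splitting according to the likelihood ratio,
$$\epsilon(\lambda_j-\lambda'_j)\le e\cdot\mathrm{Gap}_n+C\,\mathbb P_\epsilon(\Lambda_n^\epsilon>e).$$
Now $\log\Lambda_n^\epsilon\le\epsilon\sum_i\psi_i$, and under $\mathbb P_\epsilon$ each $\psi_i$ has conditional mean at most $C\epsilon$. For small $n\epsilon^2$, Azuma's inequality bounds the last probability by $e^{-c/(n\epsilon^2)}$. Taking $\epsilon^2=c_0/(n\log n)$ with $c_0$ small makes it at most $1/n$, which proves the bound.

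*Upper bounds: a common reduction.* Let $k=\lfloor n/(m+2)\rfloor$. The learners execute only $\pi_0$, and they return $\pi_0$ for small $n$. For an admissible CMDP $\mathcal M'$ with costs $V'$ and margin $\mu'$, let
$$\Delta=\max|V'_j(\pi)-V_j(\pi)|,$$
where the maximum is over $j\in[m]$ and deterministic $\pi$. We claim that it suffices to find a rule that uses $k$ episodes, has the desired gap in $\mathcal M$, and has nonpositive expected costs whenever $\Delta\le\Delta_0$, for some fixed $\Delta_0>0$.

Indeed, use $k$ other episodes to estimate $\Delta$ by importance sampling. Replace the rule's output by $\pi_0$ unless the estimate is at most $\Delta_0/2$. If $\Delta\le\Delta_0$, the expected costs remain nonpositive. If $\Delta>\Delta_0$, the output is kept with probability at most $Ce^{-ck}$, so the expected costs are at most $Ce^{-ck}-\mu'$. In either case, (5) holds with margin $\mu'$ for large $k$, uniformly in $\mathcal M'$. The gate of Lemma 3 then yields a mean-safe learner. In $\mathcal M$, these two modifications change the gap by at most $Ce^{-ck}$.

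Both rules use the same statistics. For each $j$ and deterministic $\pi$, generate from each episode a sign with conditional mean $(\ell_\pi J_j-V_j(\pi))/(2W+2)$. Let $S$ be the sum of these $k$ signs and $b$ their mean. In $\mathcal M$, every pair $(\pi,j)$ has $b=0$. In $\mathcal M'$, some pair has $|b|=\Delta/(2W+2)\le1/2$. Write $Q_b$ for the law of $S$. Then
$$\frac{dQ_b}{dQ_0}=(1-b^2)^{k/2}e^{S\operatorname{artanh}b}.\tag{12}$$

*Upper bound in (c).* Let $q=\kappa/\sqrt{k\log k}$ for a large constant $\kappa$. Let $t$ be the largest integer with $Q_0(S\ge t)\ge q$. Standard binomial tail estimates give $t\sim\sqrt{k\log k}$ and $Q_0(S\ge t)\le2q$ for large $k$. The rule returns $\pi_0$ if some pair has $|S|\ge t$. Otherwise, it returns a policy that is optimal for $\mathcal M$. Its gap in $\mathcal M$ is $O(q)$.

For $\Delta\le\mu/2$, the expected costs in $\mathcal M'$ are nonpositive if $\pi_0$ is returned with probability at least $2\Delta/\mu$. Take $\Delta_0=\mu/4$. By symmetry, it suffices to show $Q_b(S\ge t)\ge C_1b$ whenever $0\le C_1b\le1/2$, where $C_1=(4W+4)/\mu$. There are three ranges.

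- If $b\le t/(2k)$, then (12) gives $Q_b(S\ge t)\ge qe^{bt-kb^2}\ge qe^{bt/2}\ge qbt/2$. This suffices for $\kappa\ge3C_1$.
- If $t/(2k)\le b\le2t/k$, monotonicity gives $Q_b(S\ge t)\ge qe^{t^2/(4k)}=k^{-1/4+o(1)}$, which exceeds $2C_1t/k$.
- If $b\ge2t/k$, Hoeffding's inequality gives $Q_b(S\ge t)\ge1/2$.

*Upper bound in (b).* Every solvable linear program has a strictly complementary pair of solutions (Goldman and Tucker, 1956). Hence there are a multiplier $\lambda$ and an optimal mixture $x^*$ whose support is exactly the set of deterministic minimizers of $V_0+\lambda^\top V$. Call $j$ active if $V_j(x^*)=0$.

We claim that there is a signed combination $y$ of policies in this support, with weights summing to zero, such that $V_j(y)<0$ for all active $j$. Otherwise, Gordan's theorem gives a nonzero $\nu\ge0$, supported on the active indices, such that $\nu^\top V$ is constant on the support of $x^*$. The constant equals $\nu^\top V(x^*)=0$. Then $\lambda+\eta\nu$ satisfies (2) for small $\eta>0$, which contradicts (b).

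Scale $y$ so that $x^*\pm y$ are mixtures that strictly satisfy the inactive constraints. The rule returns $x^*+Uy$, where $U$ is $\kappa/k$ plus one half of the average, over all pairs $(\pi,j)$, of
$$\mathbb I\{|S|\ge\sqrt k\}-Q_0(|S|\ge\sqrt k).$$
For large $k$, we have $|U|\le1$. In $\mathcal M$, we have $\mathbb EU=\kappa/k$, so the gap is $O(1/k)$.

By (12), the likelihood ratio of $|S|$ is $(1-b^2)^{k/2}\cosh(S\operatorname{artanh}b)$. This family has monotone likelihood ratios, so $Q_b(|S|\ge\sqrt k)$ is nondecreasing in $|b|$. The ratio is also at least $(1-kb^2/2)(1+b^2S^2/2)$, which gives
$$Q_b(|S|\ge\sqrt k)-Q_0(|S|\ge\sqrt k)\ge\tfrac12b^2\,\mathbb E_{Q_0}[(S^2-k)_+]-\tfrac14k^2b^4.$$
The expectation is at least $ck$ by the central limit theorem. Combining these two facts,
$$\mathbb EU\ge\kappa/k+c\min\{k\Delta^2,1\}\ge\min\{2\sqrt{c\kappa}\,\Delta,\ c\}\quad\text{in }\mathcal M'.$$
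For small $\Delta_0$, the inactive constraints remain satisfied in $\mathcal M'$. Each active one has expected cost at most $\Delta-c'\,\mathbb EU$, for a constant $c'>0$. This is nonpositive when $\kappa$ is large and $\Delta_0$ is small. ∎

All three cases occur with two actions, a uniform $\pi_0$, and small added noise. Values $(V_0,V_1)$ equal to $(0,\frac14)$ and $(\frac12,-\frac12)$ give case (a). Adding a second constraint with the same means gives case (b). Values $(0,0)$ and $(\frac12,-\frac12)$ give case (c).

The learners that attain the rates in (b) and (c) are safe in every admissible CMDP, but they are tailored to $\mathcal M$. We do not claim that one learner attains all three rates. With a single constraint, case (b) cannot occur. RL-SDR then converges exponentially whenever any mean-safe learner does, and is otherwise within a factor $O(\sqrt{\log n})$ of the best rate.

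## 7. Conclusions

We have shown that the constraints of an RL problem can be met exactly in the mean after every fixed number of episodes, given a safe initial policy that covers the policy class. When that policy is strictly safe, RL-SDR converges exponentially in finite problems with a unique multiplier, and at rate $1/n$ in regular parametric problems with exact planning. In noisy finite problems, the multipliers determine which of three rates is the best possible. Open questions include whether one learner attains all three rates, whether the constants can be made polynomial in the horizon, and what is possible when the termination time depends on the data.
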